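# Threshold Analysis of Finite-Memory Belief Propagation for the Potts Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory message passing needs to approach the reconstruction threshold of the ferromagnetic $q$-state Potts model on a $d$-ary tree. Let $\theta_c$ be the threshold of exact belief propagation, and let $\theta_L$ be the best threshold of any recursive scheme whose messages take $L$ values. For every $q\ge5$ and $d\ge2$, we prove that $\theta_L-\theta_c=\Theta(L^{-2/(q-1)})$. In particular, no finite alphabet reaches $\theta_c$. Such a separation was conjectured by Evans, Kenyon, Peres and Schulman for $q=2$, and proved in that case by Jain, Koehler, Liu and Mossel with unmatched exponents. Our result concerns the regime where the transition is discontinuous and no formula for $\theta_c$ is known. The upper bound is attained by quantized belief propagation, and the lower bound allows a different randomized rule at every vertex. For $q\ge3$, we further show that the exponent equals $2/(q-1)$ if and only if the Kesten–Stigum bound is not tight.

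## 1 Introduction

Belief propagation (BP) (Pearl, 1988) is a basic inference algorithm for graphical models, with applications to community detection, phylogenetics and decoding. Its messages are real vectors, whereas an implementation stores finitely many bits. We study the statistical cost of this restriction for broadcasting on a $d$-ary tree. The root receives a uniform label in $[q]$, and each child draws its label from its parent's label through the Potts channel

$$M_\theta=\theta I+\tfrac{1-\theta}{q}\mathbf 1\mathbf 1^\top,\qquad 0<\theta<1. \tag{1}$$

The task is to estimate the root label from the labels at a large depth. BP is optimal for this task. It beats random guessing above a threshold $\theta_c$ and fails below it. If each vertex may send only one of $L$ symbols to its parent, the threshold becomes some $\theta_L\ge\theta_c$.

For $q=2$, Evans et al. (2000) conjectured that $\theta_L>\theta_c$ for every $L$. Jain et al. (2019) proved this, and placed $\theta_L-\theta_c$ between two unspecified powers of $1/L$. Their proof uses two features of the binary model. The threshold is known to equal the Kesten–Stigum (KS) value $d^{-1/2}$. Also, the information about the root vanishes at the threshold, so BP is nearly linear and its messages are nearly Gaussian.

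Both features are lost when $q\ge5$. The threshold then lies strictly below the KS value (Sly, 2011), its location is unknown, and the information jumps to a positive value there. To our knowledge, it was open in this regime whether some finite alphabet attains $\theta_c$. We show that none does, and we find the exact order of the gap:

$$\theta_L-\theta_c=\Theta\big(L^{-2/(q-1)}\big). \tag{2}$$

The proof never locates $\theta_c$. It shows that restricting messages to $L$ symbols has the same effect, up to constants in both directions, as lowering $\theta$ by $L^{-2/(q-1)}$.

Our contributions are the following:

- We show that quantized BP succeeds within $O(L^{-2/(q-1)})$ of $\theta_c$ whenever the KS bound is not tight.
- We prove a matching lower bound for all $L$-symbol schemes. A main step is to show that the limiting BP posterior has a density, at every degree and at the critical point itself.
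- We show that a scalar scheme comes within $O(L^{-2})$ of the KS value for every $q$. Hence, for $q\ge3$, equation (2) holds exactly when the KS bound is not tight.

## 2 Related work

We discuss reconstruction thresholds, bounded-memory algorithms, and the origins of the techniques that we use.

### 2.1 Reconstruction on trees

Kesten and Stigum (1966) showed that $\theta_c\le d^{-1/2}$. Equality holds for $q=2$ (Bleher et al., 1995; Evans et al., 2000), and for $q=3,4$ at large degree (Sly, 2011; Mossel et al., 2023). A recent preprint treats the ferromagnetic case $q=4$ at all degrees (OpenAI, 2026). The bound is not tight for large $q$ (Mossel, 2001). Sly (2011) extended this to all $q\ge5$ and all degrees, following predictions of Mézard and Montanari (2006). Janson and Mossel (2004) showed that sufficiently weak observations become useless below the KS value. Lemma 1 is a form of their result.

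### 2.2 Message passing with bounded memory

Mossel (1998) studied one-bit schemes with the same symmetric rule at every vertex. The closest work to ours is Jain et al. (2019). For $q=2$ and rules that depend only on the level, they proved $L^{-C_d}\lesssim\theta_L-\theta_c\lesssim L^{-c_d}$. Their upper bound quantizes BP. Their lower bound shows that the posterior of a good scheme is close to a Gaussian in Wasserstein distance, which is impossible for a law with few atoms. We also use the conflict between few atoms and a continuous law, but no Gaussian limit is available in our setting.

### 2.3 Channel comparison and regularity

We compare channels in the less-noisy order, using its $\chi^2$ description (Makur and Polyanskiy, 2018). Gu et al. (2020) applied this order to binary broadcasting. The power $L^{-2/(q-1)}$ is known as the worst-case information loss in a single quantization of a $q$-input channel (Kartowsky and Tal, 2019). That result does not bound the loss from below for the channels that a recursive scheme creates, nor does it concern thresholds.

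Trading a local modification against a parameter change, without knowing the critical point, is the strategy of Aizenman and Grimmett (1991) in percolation. Our density proof approximates the law separately at each scale, as in Fournier and Printems (2010) and Debussche and Romito (2014). The convolution identity in Appendix F belongs to the method of Bergström (1944).

## 3 Threshold analysis for quantized belief propagation

We first give the setup and the tools for comparing channels. We then present the algorithm and its guarantee.

### 3.1 Problem setup and assumptions

Fix $q\ge3$ and $d\ge2$, and write $r=q-1$. The label of vertex $v$ is $\sigma_v$.

**Definition 1.** In an *$L$-symbol scheme* of height $h$, each leaf sends a function of its label, and each internal vertex sends a function of its children's messages. All messages lie in $[L]$. The functions may depend on $\theta$, $h$ and the vertex, and may use independent randomness.

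We say that $L$ symbols *succeed* at $\theta$ if the best probability of guessing the root label from the root message does not tend to $1/q$ as $h\to\infty$. Let $\theta_L$ be the infimum of such $\theta$, or $1$ if there is none. The threshold $\theta_c$ is defined in the same way with all leaf labels observed. Comparison with percolation gives $\theta_c\ge1/d$.

**Remark:** Success at $\theta$ implies success at every $\theta''>\theta$. Each vertex can simulate the missing noise by replacing its message, with probability $1-\theta/\theta''$, by an independent draw from its marginal law.

**Assumption 1.** The KS bound is not tight, that is, $\theta_c<d^{-1/2}$.

**Remark:** Sly (2011) proved that Assumption 1 holds for every $q\ge5$ and $d\ge2$.

We impose Assumption 1 in Sections 3 and 4. Put $\theta_1=(\theta_c+d^{-1/2})/2$. The analysis takes place at parameters in $[\theta_c/2,\theta_1]$. Unless stated otherwise, constants $c,C>0$ depend only on $q$ and $d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\odot$ for the coordinatewise product.

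### 3.2 Comparison of channels

Let $W$ be a channel with a uniform input in $[q]$, and let $Y$ be $q$ times the posterior vector. Then $Y$ lies in $\mathcal S=\{y\ge0:\sum_iy_i=q\}$ and has mean $\mathbf 1$. Given the input $i$, its law has density $y_i$ with respect to the unconditional law. We identify $W$ with the law of $Y$ and use the weak topology. We call $W$ *symmetric* if this law is permutation invariant. The guessing advantage tends to zero exactly when
$$s(W)=\mathbb E|Y-\mathbf 1|^2$$
does.

Let $\mathrm{BP}_\theta(W_1,\dots,W_d)$ be the channel that observes the $k$th child of a vertex through $W_k$. For $\varphi$ positively homogeneous of degree one, Bayes' rule gives

$$\mathbb E\varphi(Y)=\mathbb E\varphi(M_\theta Y_1\odot\cdots\odot M_\theta Y_d),\qquad Y_k\sim W_k\text{ independent}. \tag{3}$$

Thus $\mathrm{BP}_\theta$ is continuous in $\theta$ and in the channels. We write $\mathrm{BP}^n_\theta$ for its depth-$n$ version, and list a single argument when all arguments agree. Let $U_h^\theta$ be the channel that observes all labels at depth $h$.

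The entries of $M_\theta Y$ lie in $[1-\theta,q]$. So every channel at height at least one is supported on the convex set
$$\Omega=\big\{y\in\mathcal S:\ \max_iy_i\le(q/(1-\theta_1))^d\min_iy_i\big\}.$$
All comparisons below are between channels supported on $\Omega$.

**Path matrices.** Fix a vertex $u$ at depth $n$. Attach a channel to $u$, and a *side channel* to every child that branches off the path to $u$. Iterating (3), the root vector satisfies $\mathbb E\varphi(Y)=\mathbb E\varphi(BY_u)$, where

$$B=D_1M_\theta D_2M_\theta\cdots D_nM_\theta. \tag{4}$$

Here $D_j$ is diagonal, and its diagonal is the product of the $d-1$ side vectors $M_\theta Y$ at depth $j$. The $D_j$ and $Y_u$ are independent. Each factor $D_jM_\theta$ and its inverse have bounded norm, and each factor maps $\Omega$ into the cone over $\Omega$.

In the broadcast model itself, the root vector is proportional to $BY_u$. Given the root label $i$, the side outputs together with the event $\sigma_u=j$ have density $B_{ij}$ with respect to the product law of the side outputs.

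**The margin.** Let $a\wedge b=(a_ib_j-a_jb_i)_{i<j}$, and define the matrix $B^{(2)}$ by $B^{(2)}(y\wedge y')=By\wedge By'$. On $\mathcal S$, the quantities $|y\wedge y'|$ and $|y-y'|$ are comparable. For nonzero $a\ge0$ and $b\in\mathbb R^q$, set
$$J_W(a,b)=\mathbb E\frac{\langle b,Y\rangle^2}{\langle a,Y\rangle}.$$
Let $\mathcal P=\{(a,b):a\ge0,\ |a|=|b|=1,\ b\perp a\}$, and define
$$\operatorname{gap}(U,W)=\min_{\mathcal P}\,(J_U-J_W).$$

The difference $J_U-J_W$ is unchanged when a multiple of $a$ is added to $b$. By homogeneity, it is therefore at least $\operatorname{gap}(U,W)\,|a\wedge b|^2/|a|^3$ everywhere. The gap is continuous, and $\operatorname{gap}(U,W)\ge\operatorname{gap}(U,V)+\operatorname{gap}(V,W)$. We write $U\succeq W$ when the gap is nonnegative. Taking $a=\mathbf 1$ shows that this implies $s(U)\ge s(W)$.

We use two identities. First, replacing $W$ by $U$ at the vertex $u$ changes the root's value of $J(a,b)$ by

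$$\mathbb E\,(J_U-J_W)(B^\top a,B^\top b). \tag{5}$$

In particular, BP preserves $\succeq$. Second, let $W$ be a *garbling* of $V$, meaning that its output is a randomized function of the output of $V$. The vector $Y$ of $W$ is then a conditional mean of the vector $\hat Y$ of $V$. Expanding a square gives

$$(J_V-J_W)(a,b)=\mathbb E\,\langle a,\hat Y\rangle\Big(\frac{\langle b,\hat Y\rangle}{\langle a,\hat Y\rangle}-\frac{\langle b,Y\rangle}{\langle a,Y\rangle}\Big)^2=\mathbb E\frac{\langle a\wedge b,\hat Y\wedge Y\rangle^2}{\langle a,\hat Y\rangle\langle a,Y\rangle^2}. \tag{6}$$

We call $\ell=\mathbb E|\hat Y-Y|^2$ the *loss* of the garbling.

### 3.3 Quantized belief propagation and its guarantee

The first lemma shows that the transition is discontinuous.

**Lemma 1.** *There are $s_*>0$ and $\lambda_*<1$ such that, for $\theta\le\theta_1$,*
$$\max_ks(W_k)\le s\le s_*\quad\Longrightarrow\quad s(\mathrm{BP}_\theta(W_1,\dots,W_d))\le\lambda_*s.$$
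*Moreover, $U_h^{\theta_c}$ converges to a symmetric fixed point $U_*$ of $\mathrm{BP}_{\theta_c}$ with $s(U_*)\ge s_*$.*

> **Algorithm 1: Quantized BP**
>
> 1. Partition $\mathcal S$ into at most $L$ cells of diameter $O(L^{-1/r})$.
> 2. Each leaf sends its label.
> 3. Each internal vertex computes $q$ times the exact posterior of its label given its children's messages. It sends the index of the cell containing this vector.

**Theorem 1.** *Under Assumption 1, $\theta_L\le\theta_c+CL^{-2/(q-1)}$. For large $L$, Algorithm 1 succeeds at $\theta=\theta_c+CL^{-2/(q-1)}$, with an advantage bounded below independently of $L$ and the height.*

**Remark:** For every $q\ge5$ and $d\ge2$, a finite alphabet therefore suffices to reconstruct strictly below the KS value.

## 4 Threshold analysis for arbitrary finite-memory schemes

We now prove the converse. The plan is to show that exact BP at a parameter slightly below $\theta_c$ dominates every $L$-symbol scheme at a parameter slightly above $\theta_c$.

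### 4.1 Regularity of the critical posterior

For a positive vector $y$, let $z(y)$ be the projection of $\log y$ onto the $r$-dimensional space $\mathbb H=\{z:\sum_iz_i=0\}$. The set $K=z(\Omega)$ is compact and convex, and $z:\Omega\to K$ is smooth and bi-Lipschitz. In these coordinates BP reads

$$Z=\sum_{k=1}^dg(Z_k),\qquad g(x)=z(M_\theta e^x). \tag{7}$$

The summands are independent given the root label. Let $\nu_{W,i}$ be the law of $Z=z(Y)$ given the input $i$.

Put $s_0=(\theta_c/2)^2s_*$. An *orbit* is a sequence $(O_k)_{k\ge0}$ of symmetric channels with $O_k=\mathrm{BP}_{\theta_c}(O_{k+1})$ and $s(O_k)\ge s_0$ for all $k$. Let $\mathcal K$ be the set of channels that occur in an orbit. It is compact by a diagonal argument, and it contains $U_*$.

**Theorem 2.** *For every $U\in\mathcal K$ and $i\in[q]$, the law $\nu_{U,i}$ has a density on $\mathbb H$. The map $U\mapsto\nu_{U,i}$ is continuous from $\mathcal K$ to $L^1(\mathbb H)$.*

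**Remark:** The proof works for any $\theta\in(0,1)$ and $s_0>0$. So the limiting BP posterior has a density whenever reconstruction is possible.

A scheme could arrange to lose nothing in one particular direction $(a,b)$. The next lemma shows that side messages spread any loss to all directions.

**Lemma 2.** *Let $B$ be the path matrix (4) at $\theta_c$, with side channels $O_j$ at depth $j$ taken from an orbit. Put $\alpha=\mathbb E\big[\|B^{(2)}\|^2/\|B\|^3\big]$.*

1. *If $n\ge6$, then for all $\omega,\omega'\in\mathbb R^{\binom q2}$,*
$$\mathbb E\frac{\langle\omega,B^{(2)}\omega'\rangle^2}{\|B\|^3}\ge c\,\alpha\,|\omega|^2|\omega'|^2,$$
*where $c$ does not depend on $n$ or on the orbit.*
2. *If $n\ge3$, $U\succeq W$, and (5) vanishes for some $(a,b)\in\mathcal P$, then $U=W$.*

### 4.2 The lower bound

A single quantization need not be costly, because the incoming messages may use few symbols. In that case the cost was paid at a lower level. The following quantity keeps track of it. Below, $d_{\rm W}$ is the 1-Wasserstein distance and $\|\cdot\|_1$ is the total mass norm of a signed measure.

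**Definition 2.** Let $\operatorname{reg}(W)$ be the minimum of $\max_id_{\rm W}(\nu_{W,i},\mu_i)$ over all $U\in\mathcal K$ and all probability measures $\mu_1,\dots,\mu_q$ on $K$ with $\max_i\|\mu_i-\nu_{U,i}\|_1\le1/5$.

The minimum exists by compactness, and it is at most $\operatorname{diam}K$.

**Lemma 3.** *If $W$ has at most $L$ outputs, then $\operatorname{reg}(W)\ge cL^{-1/r}$. If $W$ is a garbling of $V$ with loss $\ell$, then $\operatorname{reg}(W)\le\operatorname{reg}(V)+C\sqrt\ell$.*

**Lemma 4.** *There are constants $c_1,C_1$ such that, for every $n\ge6$, there are $\varepsilon_0,h_1,C_0>0$, depending on $n$, with the following property.*

*Let $\theta,\theta'$ be within $\varepsilon_0$ of $\theta_c$, let $h\ge h_1$, and suppose $s(U^{\theta'}_{h+n})\ge s_0$. For each vertex $u$ at depth $n$, let $W_u$ be a garbling of a channel $V_u$ with loss $\ell_u$, and suppose $x_u=\operatorname{gap}(U_h^{\theta'},V_u)\ge0$. Put*
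$$V=\mathrm{BP}^n_\theta((W_u)_u),\qquad x=\operatorname{gap}(U^{\theta'}_{h+n},V).$$
*If $x<\varepsilon_0$, then for some $\alpha\ge1/C_0$,*

$$x\ge c_1\alpha\sum_u(x_u+\ell_u)-C_0|\theta-\theta'|, \tag{8}$$

$$\operatorname{reg}(V)^2\le C_1\alpha\,d^{-n}\sum_u\operatorname{reg}(W_u)^2. \tag{9}$$

**Remark:** The same factor $\alpha$ occurs in both bounds, so its value is irrelevant. The margin collects contributions from all $d^n$ descendants, while smoothing only two of them is enough to smooth the root. This is the source of the factor $d^{-n}$.

**Theorem 3.** *Under Assumption 1, $\theta_L\ge\theta_c+cL^{-2/(q-1)}$ for every $L$.*

Combining Theorems 1 and 3 with Sly's theorem gives the main result.

**Corollary 1.** *For every $q\ge5$ and $d\ge2$, we have $\theta_L-\theta_c=\Theta(L^{-2/(q-1)})$. As $\tau\downarrow0$, the least number of bits per message that permits reconstruction at $\theta_c+\tau$ is*
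$$\frac{q-1}{2}\log_2\frac1\tau+O(1).$$

## 5 Scalar messages above the Kesten–Stigum bound

We finally show that Assumption 1 cannot be removed. Above the KS value, a vertex can add scalar messages and round the sum. We use unbiased randomized rounding, as in gradient compression (Alistarh et al., 2017), on a grid that becomes coarser in the tails.

**Theorem 4.** *For all $q\ge3$ and $d\ge2$, we have $\theta_L\le d^{-1/2}+CL^{-2}$.*

**Remark:** If the KS bound is tight, then $\frac12\log_2(1/\tau)+O(1)$ bits suffice at $\theta_c+\tau$. Hence, for $q\ge3$, equation (2) is equivalent to Assumption 1. At large degree, the coefficient of $\log_2(1/\tau)$ is at most $1/2$ for $q=4$ and equals $2$ for $q=5$.

## 6 Conclusion

We have determined the threshold cost of finite memory for the ferromagnetic Potts model whenever the KS bound is not tight. Quantized BP comes within $O(L^{-2/(q-1)})$ of the reconstruction threshold, and no $L$-symbol scheme improves this order. The constants are obtained by compactness and are not explicit. General transition matrices and irregular trees are not covered by our argument.

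## Appendix A. Proof of Lemma 1

Let $P=\bigodot_kM_\theta Y_k$, and let $\bar P$ be the average of its coordinates. By (3), the quantity to bound is $\mathbb E\big[|P-\bar P\mathbf 1|^2/\bar P\big]$. Expand
$$P=\mathbf 1+\theta\sum_k(Y_k-\mathbf 1)+R.$$
Each term of $R$ contains at least two independent factors $Y_k-\mathbf 1$, so $\mathbb E|R|^2\le Cs^2$. Hence $P-\bar P\mathbf 1$ has $L^2$ norm at most $\sqrt{d\theta^2s}+Cs$.

The coordinates of $Y_k-\mathbf 1$ sum to zero, and $\bar P\ge c$. Therefore $|1/\bar P-1|\le C|R|$. Since $P$ is bounded,
$$\mathbb E\frac{|P-\bar P\mathbf 1|^2}{\bar P}\le\mathbb E|P-\bar P\mathbf 1|^2+C\,\mathbb E\big[|P-\bar P\mathbf 1|\,|R|\big]\le d\theta^2s+Cs^{3/2}.$$
The first claim follows from $d\theta_1^2<1$.

For $\theta\in(\theta_c,\theta_1]$ reconstruction is possible, so $s(U_h^\theta)>s_*$ for every $h$. By continuity, $s(U_h^{\theta_c})\ge s_*$. The root posteriors form a backward martingale, so $U_h^{\theta_c}$ converges. Its limit is symmetric, and it is a fixed point because BP is continuous. ∎

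## Appendix B. Proof of Theorem 1

If $U$ is symmetric and $s(U)\ge s_0$, then

$$\mathbb E\,YY^\top=\mathbf 1\mathbf 1^\top+\frac{s(U)}{r}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{q}\Big)\quad\text{has all eigenvalues at least }c. \tag{10}$$

Let $T$ be the trivial channel, for which $Y\equiv\mathbf 1$. For $(a,b)\in\mathcal P$, the vector $w=\langle b,\mathbf 1\rangle a-\langle a,\mathbf 1\rangle b$ has norm at least one. By (6) and (10),
$$(J_{U_*}-J_T)(a,b)\ge c\,\mathbb E\langle w,Y\rangle^2\ge c.$$

Take $\theta\in(\theta_c,\theta_1]$ and $t=\theta_c/\theta$. Let $U'$ be the law of $tY+(1-t)\mathbf 1$ for $Y\sim U_*$. Since $M_\theta(tY+(1-t)\mathbf 1)=M_{\theta_c}Y$, we have $\mathrm{BP}_\theta(U')=U_*$. Convexity gives $J_{U'}\le tJ_{U_*}+(1-t)J_T$, and thus
$$\operatorname{gap}(U_*,U')\ge c(1-t)\ge c(\theta-\theta_c).$$

Let $V_h$ and $W_h$ be the channels of Algorithm 1 at height $h$, before and after quantization. We claim that $V_h\succeq U_*$ for all $h\ge1$. This holds for $h=1$, because $U_*=\mathrm{BP}_\theta(U')$ is a garbling of $V_1=U_1^\theta$.

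Suppose it holds at height $h$. By (6) and the bound on the cell diameters, $\operatorname{gap}(W_h,V_h)\ge-CL^{-2/r}$. Hence
$$\operatorname{gap}(W_h,U')\ge c(\theta-\theta_c)-CL^{-2/r}.$$
This is nonnegative for $\theta=\theta_c+C'L^{-2/r}$, which is at most $\theta_1$ when $L$ is large. Then $V_{h+1}=\mathrm{BP}_\theta(W_h)\succeq\mathrm{BP}_\theta(U')=U_*$, proving the claim.

It follows that $s(W_h)\ge s(U')\ge\theta_c^2s_*$ for every $h$. Small values of $L$ are covered by increasing the constant, since $\theta_L\le1$. ∎

## Appendix C. Proof of Theorem 2

Here $\theta=\theta_c$, and all bounds are uniform over $\mathcal K$. We realize $U=O_0$ on a sufficiently deep tree, so that the subtree of a depth-$k$ vertex has channel $O_k$. On $\Omega$, the conditional and unconditional laws of $Y$ are within constant factors of each other.

To *expose* a path means to reveal its labels and side outputs one level at a time. After $n$ levels, the matrix $B$ is known, and $Y_u$ has the law of $O_n$ given its label.

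We use Birkhoff's theorem (1957): a matrix with positive entries contracts the distance $\max_i\log(y_i/y_i')-\min_i\log(y_i/y_i')$ by a factor less than one. Positive diagonal matrices preserve this distance. Thus the diameter of $z(B\Omega)$ tends to zero uniformly as $n\to\infty$.

**Step 1: a bound on characteristic functions.** Call $\psi(y)=\langle b,y\rangle/\langle a,y\rangle$, with nonzero $a\ge0$, a *ratio*. Let $\operatorname{osc}\psi$ be its oscillation on $\Omega$. We have
$$|\psi(y)-\psi(y')|=\frac{|\langle a\wedge b,y\wedge y'\rangle|}{\langle a,y\rangle\langle a,y'\rangle}.$$
The vectors $y\wedge y'$ with $y,y'\in\Omega$ span $\mathbb R^{\binom q2}$. So $\operatorname{osc}\psi$ is comparable to $|a\wedge b|/|a|^2$. Composing $\psi$ with one factor $D_jM_\theta$ therefore gives a ratio whose oscillation is at least $c_0\operatorname{osc}\psi$, for some constant $c_0\in(0,1)$.

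We claim that there is $\kappa>0$ such that, for every label $j$,

$$\operatorname{osc}\psi\ge c_0\quad\Longrightarrow\quad\big|\mathbb E[e^{\mathrm i\psi(Y)}\mid\sigma=j]\big|\le1-\kappa. \tag{11}$$

First suppose $c_0\le\operatorname{osc}\psi\le1$, and let $Y,Y'$ be independent draws from the conditional law. By (10),
$$1-|\mathbb Ee^{\mathrm i\psi(Y)}|^2=\mathbb E\big[1-\cos(\psi(Y)-\psi(Y'))\big]\ge\frac{c\,\mathbb E\langle a\wedge b,Y\wedge Y'\rangle^2}{|a|^4}\ge\frac{c\,|a\wedge b|^2}{|a|^4}\ge c.$$
If $\operatorname{osc}\psi>1$, expose a path until the oscillation of $y\mapsto\psi(By)$ first becomes at most one. This is a bounded stopping time, and the oscillation is then at least $c_0$. Applying the first case conditionally proves (11).

**Step 2: small pieces that are spread in every direction.** Fix a small $\varepsilon>0$. Call a probability measure $\mu$ on $\mathbb H$ a *$(j,A)$-piece* if its support has diameter at most $A\varepsilon$ and there is a $j$-dimensional subspace $F$ such that
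$$|\hat\mu(\zeta)|\le1-1/A\qquad\text{whenever }\ |P_F\zeta|\ge A/\varepsilon\ \text{ and }\ |\zeta|\le\varepsilon^{-3/2}/A.$$
Here $\hat\mu$ is the Fourier transform and $P_F$ is the orthogonal projection. We show by induction on $j\le r$ that there is a constant $A_j$ with this property: for all small $\varepsilon$, every $\nu_{U,i}$ dominates $1/A_j$ times a mixture of $(j,A_j)$-pieces.

For $j=1$, expose a path until $z(B\Omega)$ first has diameter at most $\varepsilon$. This diameter is comparable to the largest oscillation of the ratios $(By)_i/\langle\mathbf 1,By\rangle$. By Step 1, it is still at least $c\varepsilon$. Let $e$ be the unit direction of a diameter.

Linearize $z$ as a function of the normalized vector $By/\langle\mathbf 1,By\rangle$. This gives
$$\langle\zeta,z(By)\rangle=\psi(y)+O(|\zeta|\varepsilon^2)$$
for a ratio $\psi$. If $|\zeta|\le\varepsilon^{-3/2}$, the error is $O(\sqrt\varepsilon)$ and $\operatorname{osc}\psi\ge c\varepsilon|\langle\zeta,e\rangle|-C\sqrt\varepsilon$. By (11), the conditional law of $Z$ is a $(1,A_1)$-piece with $F=\mathbb Re$.

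For the induction step, note that $g$ maps pieces on $K$ to pieces, with a larger constant. Indeed, on a piece $g$ is affine up to $O(\varepsilon^2)$. Its linear part $G$ and $G^{-1}$ are bounded, and the subspace $F$ becomes $GF$. So in (7), the law of the first summand dominates a constant multiple of a mixture of $j$-dimensional pieces. The second summand has the same property with one-dimensional pieces.

The unconditional law of a summand is permutation invariant. We may therefore take the second mixture to be permutation invariant too. For a unit vector $e\in\mathbb H$ and a uniform permutation $\pi$, we have $\mathbb E(\pi e)(\pi e)^\top=P_{\mathbb H}/r$. Thus, for any proper subspace $F$, the distance from $\pi e$ to $F$ is at least $r^{-1/2}$ with probability at least $1/q!$. On this event,
$$|P_{F+\mathbb R\pi e}\,\zeta|\le C\max\{|P_F\zeta|,\ |\langle\pi e,\zeta\rangle|\}.$$
The convolution of the two pieces is then a piece of dimension $j+1$. Conditioning on the other summands only translates it. This completes the induction. Put $A=A_r$.

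**Step 3: summing over scales.** Embed $K$ in a large flat torus. Take a smooth function that equals one on the unit ball and vanishes outside the ball of radius two. Let $\phi_R$ be the kernel on the torus whose Fourier multiplier is this function evaluated at $\zeta/R$. Then $\|\phi_R\|_1\le C$ and $\|\nabla\phi_R\|_1\le CR$. The kernel $\phi_{2R}-\phi_R$ has $O(R^r)$ frequencies, all with $R\le|\zeta|\le4R$.

For large $R$, put $\varepsilon=R^{-4/5}$, and let $m$ be the least integer with $d^m\ge\log^2R$. Note that $C^m=(\log R)^{O(1)}$. Condition on the labels at depth $m$. The variables $Z_u$ there are independent. By Step 2, each can be drawn from an $(r,A)$-piece with probability $1/A$. Condition on the chosen pieces and on the values of the remaining variables. Except with probability $e^{-c\log^2R}$, there are at least $d^m/(2A)$ pieces.

Linearize the depth-$m$ recursion (7) at a point in the product of the supports. This moves the root value by at most $C^m\varepsilon^2$. The Jacobian $G_u$ with respect to $Z_u$ is a product of $m$ derivatives of $g$, so $\|G_u\|,\|G_u^{-1}\|\le C^m$. For $R\le|\zeta|\le4R$ and large $R$, it follows that
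$$A/\varepsilon\le|G_u^\top\zeta|\le\varepsilon^{-3/2}/A.$$
The linearized root value is a sum of independent terms, so its Fourier transform at these frequencies is at most $e^{-c\log^2R}$. Averaging over the conditioning gives
$$\|\nu_{U,i}*(\phi_{2R}-\phi_R)\|_1\le CR^re^{-c\log^2R}+CR\cdot C^m\varepsilon^2\le CR^{-1/2}.$$

Sum this over dyadic $R$. The functions $\nu_{U,i}*\phi_R$ converge in $L^1$, uniformly in $U$, and their weak limit is $\nu_{U,i}$. So $\nu_{U,i}$ has a density. For fixed $R$, the map $U\mapsto\nu_{U,i}*\phi_R$ is continuous into $L^1$. Its uniform limit is therefore continuous as well. ∎

## Appendix D. Proof of Lemma 2

Write $\theta=\theta_c$, $M=M_\theta$ and $\gamma=(1-\theta)/q$. By Theorem 2, the direction of the diagonal of each $D_j$ has a density. Consequently, a real-analytic function of the positive diagonals that is homogeneous in each and vanishes almost surely must vanish identically.

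**Part 1.** Let $P=D_1MD_2MD_3M$ be a three-step product with side channels in $\mathcal K$. For nonzero $\omega,\omega'$, the expression $\langle\omega,P^{(2)}\omega'\rangle$ is a polynomial in the three diagonals. Its monomials are indexed by triples $(p_1,p_2,p_3)$ of two-element subsets of $[q]$, with coefficients
$$\omega_{p_1}\,M^{(2)}_{p_1p_2}\,M^{(2)}_{p_2p_3}\,(M^{(2)}\omega')_{p_3}.$$
If $p$ and $p'$ intersect, the minor $M^{(2)}_{pp'}$ equals $\theta^2+2\theta\gamma$ or $\pm\theta\gamma$, and so is nonzero. Any two pairs both intersect some pair, and $M^{(2)}$ is invertible. Hence some coefficient is nonzero. By compactness of $\mathcal K$ and of the unit spheres,

$$\mathbb E\langle\omega,P^{(2)}\omega'\rangle^2\ge c|\omega|^2|\omega'|^2. \tag{12}$$

Now write $B=P_1B_0P_2$, where $P_1$ and $P_2$ have three steps each. Then $\|B\|$ is comparable to $\|B_0\|$, and $\|B^{(2)}\|$ is comparable to $\|B_0^{(2)}\|$. Apply (12) first to $P_1$, and then to $P_2$ and each row of $B_0^{(2)}$. This gives
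$$\mathbb E\big[\langle\omega,B^{(2)}\omega'\rangle^2\mid B_0\big]\ge c\,\|B_0^{(2)}\|^2|\omega|^2|\omega'|^2.$$
Dividing by $\|B_0\|^3$ and averaging proves Part 1.

**Part 2.** Put $\Delta=J_U-J_W\ge0$. Then $\Delta(B^\top a,B^\top b)$ vanishes almost surely, and hence for all positive diagonal matrices $D_1,\dots,D_n$.

Define $(a_k,b_k)=(MD_ka_{k-1},MD_kb_{k-1})$, starting from $(a_0,b_0)=(a,b)$. For $k\ge1$, the vector $a_k$ is positive and the coordinatewise ratio $f_k=b_k/a_k$ is not constant. For $k\ge2$, the vector $x=D_ka_{k-1}$ can be any positive vector, and
$$a_k=Mx,\qquad b_k=M(f_{k-1}\odot x).$$

Fix $f=f_{n-2}$ and a positive vector $x$. The quadratic form $f'\mapsto\Delta(Mx,M(f'\odot x))$ is positive semidefinite. Its kernel contains $\mathbf 1$ and every vector $M(f\odot x')/Mx'$ with $x'>0$. By continuity we may take $x'=te_i+(1-t)e_j$, where $f_i\ne f_j$. Up to a multiple of $\mathbf 1$, the resulting vector is
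$$\theta t(1-t)(f_i-f_j)\Big(\frac{e_i}{\theta t+\gamma}-\frac{e_j}{\theta(1-t)+\gamma}\Big).$$
The choices $t=1/3$ and $t=2/3$ show that the kernel contains $e_i$ and $e_j$. Every $i$ has such a partner $j$, so the form is zero.

Thus $J_U(a',\cdot)=J_W(a',\cdot)$ for all $a'$ near $\mathbf 1$. Differentiate repeatedly at $a'=\mathbf 1$, where $\langle a',Y\rangle=q$ is constant. This shows that $U$ and $W$ have the same moments of every degree at least two. They also have the same mean and compact support, so $U=W$. ∎

## Appendix E. Proof of Lemma 3

By Theorem 2, the densities $\nu_{U,1}$ with $U\in\mathcal K$ form a compact subset of $L^1$. So there is $v_0>0$ such that each of them gives mass at most $1/4$ to every set of volume at most $v_0$.

If $W$ has at most $L$ outputs, then $\nu_{W,1}$ has at most $L$ atoms. For $t=cL^{-1/r}$, their $t$-neighborhood has volume at most $v_0$. Any $\mu_1$ allowed in Definition 2 puts mass at least $1/2$ outside this neighborhood. Hence $d_{\rm W}(\nu_{W,1},\mu_1)\ge t/2$.

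For the second claim, couple $\hat Y$ and $Y$ through the garbling and condition on the input $i$. This gives
$$d_{\rm W}(\nu_{V,i},\nu_{W,i})\le q\,\mathbb E|z(\hat Y)-z(Y)|\le C\sqrt\ell.$$
The triangle inequality finishes the proof. ∎

## Appendix F. Proof of Lemma 4

Fix $n\ge6$. The factors in (4) and their inverses are bounded, so the number $\alpha$ in Lemma 2 is at least $c^n$ for every orbit. By (3), the function $J_{\mathrm{BP}^n_\theta(U)}(a,b)$ is Lipschitz in $\theta$, uniformly in $U$ and $(a,b)\in\mathcal P$. Choose $C_0$ larger than both this Lipschitz constant and $c^{-n}$.

Suppose that no $\varepsilon_0,h_1$ work. Then there is a sequence of counterexamples with $\theta,\theta'\to\theta_c$, $h\to\infty$ and $\limsup x\le0$. Pass to a subsequence along which $U^{\theta'}_{h+n-k}\to O_k$ for every $k$, and $W_u\to W_u^\infty$ for every $u$. Since $s(U_h^{\theta'})$ is nonincreasing in $h$, the sequence $(O_k)$ is an orbit. Let $\alpha$ be its value in Lemma 2. We show that (8) and (9) eventually hold with this $\alpha$, with $c_1,C_1$ independent of $n$. This will be a contradiction.

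**Step 1: all descendants have the same limit.** We have $U_h^{\theta'}\succeq V_u\succeq W_u$, so $O_n\succeq W_u^\infty$. Also,
$$\operatorname{gap}\big(O_0,\mathrm{BP}^n_{\theta_c}((W_u^\infty)_u)\big)\le0.$$
Let $(a,b)\in\mathcal P$ attain this gap. Start with $O_n$ at all depth-$n$ vertices, and replace it by $W_u^\infty$ one vertex at a time. Every decrement (5) is nonnegative, so all of them vanish. Any given $u$ may be replaced first, and then its side channels come from the orbit. Part 2 of Lemma 2 gives $W_u^\infty=O_n$.

Consequently $\operatorname{reg}(W_u)\to0$. Moreover, consider any path matrix at $\theta$ for which each depth-$n$ vertex $w$ off the path carries either $U_h^{\theta'}$ or $W_w$. It converges in law to the path matrix of the orbit. Eventually each of these finitely many matrices satisfies Part 1 of Lemma 2 with half the constant, as well as

$$\mathbb E\big[\|B^{(2)}\|^2/\|B\|^3\big]\le2\alpha. \tag{13}$$

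**Step 2: proof of (8).** By the definition of $x_u$ and by (6),
$$(J_{U_h^{\theta'}}-J_{W_u})(a',b')\ge\frac{x_u|a'\wedge b'|^2+q^{-3}\,\mathbb E\langle a'\wedge b',\hat Y_u\wedge Y_u\rangle^2}{|a'|^3}.$$
Take $(a',b')=(B^\top a,B^\top b)$ with $(a,b)\in\mathcal P$. Then $|a'|\le\|B\|$, and $\omega=a\wedge b$ is a unit vector. We apply Part 1 of Lemma 2 to both terms. For the first, let $\omega'$ be a basis vector. For the second, let $\omega'=\hat Y_u\wedge Y_u$, which is independent of $B$.

By (5), replacing $W_u$ by $U_h^{\theta'}$ therefore raises the root's $J(a,b)$ by at least $c_1\alpha(x_u+\ell_u)$. Replacing all vertices in turn gives
$$\operatorname{gap}\big(\mathrm{BP}^n_\theta(U_h^{\theta'}),V\big)\ge c_1\alpha\sum_u(x_u+\ell_u).$$
Changing $\mathrm{BP}^n_\theta$ to $\mathrm{BP}^n_{\theta'}$ costs at most $C_0|\theta-\theta'|$, which proves (8).

**Step 3: smoothing two descendants.** For $k=1,2$, let $u_k$ minimize $\operatorname{reg}(W_u)$ among the $d^{n-1}$ depth-$n$ vertices below the $k$th child of the root. Then

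$$\operatorname{reg}(W_{u_k})^2\le d^{1-n}\sum_u\operatorname{reg}(W_u)^2. \tag{14}$$

Choose measures $\mu_{k,j}$, $j\in[q]$, and a reference channel in $\mathcal K$ that attain $\operatorname{reg}(W_{u_k})$. Pass to a subsequence on which $u_k$ is constant and the reference channel converges to some $\tilde U_k$. By Theorem 2, $\limsup\|\mu_{k,j}-\nu_{\tilde U_k,j}\|_1\le1/5$. Also $\mu_{k,j}\to\nu_{O_n,j}$ weakly, so lower semicontinuity gives $\|\nu_{O_n,j}-\nu_{\tilde U_k,j}\|_1\le1/5$. Hence

$$\limsup\|\mu_{k,j}-\nu_{O_n,j}\|_1\le2/5. \tag{15}$$

Condition on the root label $i$. The root value of $V$ is a sum $X_1+\dots+X_d$ of independent terms, as in (7). When $\sigma_{u_k}=j$, replace $Z_{u_k}$ by an optimally coupled variable with law $\mu_{k,j}$, using independent randomness. Recompute $X_k$ by (7), and call the result $X_k'$.

For $y\in\Omega$ we have $\langle\mathbf 1,By\rangle\ge c\|B\|$, and $By\wedge By'=B^{(2)}(y\wedge y')$. So the map $z(y)\mapsto z(By)$ has Lipschitz constant at most $C\|B^{(2)}\|/\|B\|^2$ on $K$. The map from $Z_{u_k}$ to $X_k$ differs from it by a translation.

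Given $\sigma_{u_k}$, the replacement is independent of the side outputs. Given the root label, the side outputs have density $(B\mathbf 1)_i\le\sqrt q\,\|B\|$. The Cauchy–Schwarz inequality and (13) now give

$$\mathbb E\big[|X_k'-X_k|\ \big|\ \sigma_{\rm root}=i\big]\le C\sqrt\alpha\,\operatorname{reg}(W_{u_k}), \tag{16}$$

with $C$ independent of $n$.

**Step 4: the smoothed root law is allowed in Definition 2.** Let $\lambda$ be the conditional law of one summand in the limiting orbit. It has a density, and $\lambda^{*d}=\nu_{O_0,i}$. Let $\lambda_k'$ be the law of $X_k'$. By (16), $\lambda_k'\to\lambda$ weakly.

We use the following elementary fact. In a compact smooth family of diffeomorphisms onto open sets, the image of a fixed $L^1$ density depends continuously in $L^1$ on the map. For continuous compactly supported densities, this follows from the change-of-variables formula. The general case follows by approximation. Consequently, if a random map from the family converges in law, the averaged image converges in $L^1$.

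The map from $Z_{u_k}$ to $X_k$ converges in law, jointly with $\sigma_{u_k}$. If we had used $\nu_{O_n,j}$ in place of $\mu_{k,j}$, the resulting law of $X_k$ would therefore converge to $\lambda$ in $L^1$. Images and mixtures do not increase $\|\cdot\|_1$, so (15) gives
$$\limsup\|\lambda_k'-\lambda\|_1\le2/5.$$

Let $\rho$ be the law of $X_3+\dots+X_d$, a point mass at zero if $d=2$. The smoothed root law is supported on $K$ and equals
$$\lambda_1'*\lambda_2'*\rho=(\lambda_1'-\lambda)*(\lambda_2'-\lambda)*\rho+\lambda*(\lambda_1'+\lambda_2'-\lambda)*\rho.$$
The first term has norm at most $4/25+o(1)$. The second converges in $L^1$ to $\lambda^{*d}$, by the same fact applied to translations. Since $4/25<1/5$, the smoothed law is eventually within $1/5$ of $\nu_{O_0,i}$, for every $i$.

By (16),
$$\operatorname{reg}(V)\le C\sqrt\alpha\,\big(\operatorname{reg}(W_{u_1})+\operatorname{reg}(W_{u_2})\big).$$
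Together with (14), this proves (9). ∎

## Appendix G. Proof of Theorem 3

**Choice of constants.** By Lemma 3, there is a constant $C_2$ such that every garbling satisfies
$$\operatorname{reg}(W)^2\le C_2\big(\operatorname{reg}(V)^2+\ell\big).$$
Fix $n\ge6$ with $d^n\ge2C_1C_2/c_1$. Take $\varepsilon_0,h_1,C_0$ from Lemma 4, with $h_1\ge4$ an integer.

We claim that $\operatorname{gap}(U_h^{\theta_c},U_*)>0$ for $h\ge4$. The fixed point $U_*$ is a garbling of $U^{\theta_c}_{h-3}$. Start with $U_*$ at all depth-three vertices, and replace it by $U_{h-3}^{\theta_c}$ one vertex at a time. All increments (5) are nonnegative, and the first has side channels $U_*$. If the gap were zero, Part 2 of Lemma 2 would give $U_{h-3}^{\theta_c}=U_*$. This is impossible, because the first law has finite support and the second has a density.

Since $U_h^{\theta_c}\to U_*$, continuity gives $\varepsilon_1>0$ and an integer $h_0\ge n$ such that

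$$\operatorname{gap}(U_h^{\theta'},U^\theta_{h+h_0})\ge\varepsilon_1\quad\text{and}\quad s(U_h^{\theta'})\ge s_0\qquad(h_1\le h<h_1+n) \tag{17}$$

whenever $\theta,\theta'$ are close enough to $\theta_c$. Set
$$\Gamma=1+\frac{(\operatorname{diam}K)^2}{\min\{\varepsilon_0,\varepsilon_1\}}.$$
None of these choices depends on $L$. For a sufficiently small constant $c_2>0$, take
$$\theta'=\theta_c-c_2L^{-2/r},\qquad\theta\in[\theta_c,\ \theta_c+c_2L^{-2/r}].$$
We prove that $L$ symbols fail at $\theta$.

**The induction.** Let $\mathcal V_m$ be the set of channels from the root label to the tuple of messages at depth $n$, over all $L$-symbol schemes of height $m$ at parameter $\theta$. The root message of such a scheme is a garbling of this tuple. We claim that

$$\operatorname{reg}(V)^2\le\Gamma\operatorname{gap}(U_h^{\theta'},V)\qquad\text{for all }V\in\mathcal V_{h+h_0}, \tag{18}$$

for every $h\ge h_1$ with $s(U_h^{\theta'})\ge s_0$. Note that (18) includes the assertion $U_h^{\theta'}\succeq V$.

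For $h_1\le h<h_1+n$, the claim follows from (17), because $V$ is a garbling of $U^\theta_{h+h_0}$.

Suppose (18) holds at $h$ and $s(U^{\theta'}_{h+n})\ge s_0$. Any $V\in\mathcal V_{h+n+h_0}$ has the form $\mathrm{BP}^n_\theta((W_u)_u)$. Each $W_u$ has at most $L$ outputs and is a garbling of some $V_u\in\mathcal V_{h+h_0}$. Use the notation of Lemma 4. If $x\ge\varepsilon_0$, then (18) holds for $V$ by the choice of $\Gamma$.

Otherwise Lemma 4 applies. Put $Q=\sum_u\operatorname{reg}(W_u)^2$. Lemma 3 and the induction hypothesis give
$$cL^{-2/r}\le Q\le C_2\Gamma\sum_u(x_u+\ell_u).$$
By (8) and $\alpha\ge1/C_0$, if $c_2$ is small enough then
$$x\ge\frac{c_1\alpha Q}{C_2\Gamma}-2C_0c_2L^{-2/r}\ge\frac{c_1\alpha Q}{2C_2\Gamma}.$$
By (9) and the choice of $n$,
$$\operatorname{reg}(V)^2\le C_1\alpha d^{-n}Q\le\Gamma x.$$
This proves (18) at $h+n$.

**Conclusion of the proof.** Since $\theta'<\theta_c$, the sequence $s(U_h^{\theta'})$ decreases to zero. Let $h$ be the last height at which it is at least $s_0$. By (17), $h\ge h_1$. Observing only one child's subtree shows that $s(U^{\theta'}_{h+1})\ge\theta'^2s(U_h^{\theta'})$. Hence
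$$s(U_h^{\theta'})\le s_0/\theta'^2\le s_*.$$
By (18), every $L$-symbol scheme of height $h+h_0$ has $s\le s_*$. By Lemma 1, every scheme of height $h+h_0+k$ has $s\le\lambda_*^ks_*$, which tends to zero.

So $L$ symbols fail on $[\theta_c,\theta_c+c_2L^{-2/r}]$. They also fail below $\theta_c$, which proves the theorem. ∎

## Appendix H. Proof of Theorem 4

We may assume that $L$ is large. Put $N=\lfloor L/2\rfloor$, and use the grid $\{\pm j/(N-j):0\le j\le N-100\}$. It has at most $L$ points, and its largest point is $N/100-1$. A grid interval containing $x$ has length at most
$$\min\{(1+|x|)/100,\ 2(1+|x|)^2/N\}.$$
Let $\mathcal Q$ clip $x$ to the range of the grid, and then round it without bias to a neighboring grid point. If $\mathbb ES^4$ is bounded by a constant, then

$$\begin{aligned}&|\mathcal Q(S)|\le1.01|S|+0.01,&&\mathbb E(\mathcal Q(S)-S)^2\le CL^{-2},\\&\mathbb E\mathcal Q(S)^2\le\mathbb ES^2+CL^{-2},&&\mathbb E\big|\mathbb E[\mathcal Q(S)\mid S]-S\big|\le CL^{-3}.\end{aligned} \tag{19}$$

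The last bound holds because only clipping creates bias, and this bias is at most $CS^4/L^3$.

Let $\chi(i)=(q\mathbb 1\{i=1\}-1)/\sqrt{q-1}$. It has mean zero and variance one, and $M_\theta\chi=\theta\chi$. Each leaf sends $X=\chi(\sigma)$. Each internal vertex forms $S=d^{-1/2}\sum_kX_k$ and sends $X'$, defined as $\mathcal Q(S)$ standardized to mean zero and variance one. By symmetry among the labels $2,\dots,q$, at each height we have $\mathbb E[X\mid\sigma]=\mu\chi(\sigma)$ for some $|\mu|\le1$.

Let $\lambda=d\theta^2\in[1,2)$. Given the parent label $\sigma$, the $X_k$ are independent, with mean $\theta\mu\chi(\sigma)$ and variance at most $q$. Expanding the moments gives
$$\mathbb E[S\chi(\sigma)]=\sqrt\lambda\,\mu,\qquad1\le\mathbb ES^2\le1+\lambda\mu^2,\qquad\|S\|_{L^4}\le2^{-1/4}\|X\|_{L^4}+C.$$

Suppose $\|X\|_{L^4}\le A$. If $L$ is large in terms of $A$, then (19) shows that $\mathcal Q(S)$ has standard deviation at least $0.99$ and mean at most one in absolute value. Hence $\|X'\|_{L^4}\le0.86A+C$. For a sufficiently large constant $A$, the bound $\|X\|_{L^4}\le A$ therefore holds at every height.

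By (19), if $\mu\ge1/L$, the next correlation satisfies
$$\mu'\ge\frac{\sqrt\lambda\,\mu-CL^{-3}}{\sqrt{1+\lambda\mu^2+CL^{-2}}}.$$
The right side increases with $\mu$. At $\mu=1/L$ it is at least $1/L$, provided $\lambda=1+C'L^{-2}$ with $C'$ large enough. Since $\mu=1$ at the leaves, we have $\mu\ge1/L$ at every height. Thus $L$ symbols succeed at $\theta=\sqrt{\lambda/d}\le d^{-1/2}+CL^{-2}$. ∎
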